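# A SHORT PROOF OF A CORRECTED SHRINKING PROJECTION THEOREM FOR W-MAPPINGS AND AN EQUILIBRIUM PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cholamjiak, Cholamjiak and Suantai stated a strong convergence theorem, in Hilbert space, for a monotone equilibrium problem and countably many uniformly Lipschitzian generalized asymptotically quasi-nonexpansive mappings with a nonempty bounded set of common solutions. As printed, the statement is false: it omits a condition on the resolvent parameters, and one term is evaluated at the wrong point. We repair these two points and, under the remaining original hypotheses, give a short proof based on one telescoping estimate for all levels of the W-mapping. When the resolvent parameters do not tend to zero, the same proof determines exactly when the printed iteration converges to the claimed limit.

*2020 Mathematics Subject Classification.* 47H09, 47H10, 47J25.

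*Key words and phrases.* W-mapping, shrinking projection method, equilibrium problem, strong convergence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(T)$ is the fixed point set of a mapping $T:C\to C$. We call $T$

(i) *uniformly $L$-Lipschitzian* if $\|T^nx-T^ny\|\le L\|x-y\|$ whenever $x,y\in C$ and $n\in\mathbb N$;

(ii) *generalized asymptotically quasi-nonexpansive* [12] if, for some $k_n\ge1$ and $c_n\ge0$ with $k_n\to1$ and $c_n\to0$,
$$\|T^nx-p\|\le k_n\|x-p\|+c_n\qquad(x\in C,\ p\in F(T),\ n\in\mathbb N).$$

For $f:C\times C\to\mathbb R$, the solution set of the *equilibrium problem* is
$$EP(f)=\{x\in C: f(x,y)\ge0\text{ for all }y\in C\}.$$

Mann's iteration [8] need not converge in norm, even for nonexpansive mappings [5]. In 2003, Nakajo and Takahashi [11] obtained norm convergence by adding a projection step, and in 2006 Kim and Xu [6] adapted this to asymptotically nonexpansive mappings on bounded sets. Tada and Takahashi [14] incorporated an equilibrium problem in 2007. The shrinking projection method, which projects onto a decreasing sequence of sets, was introduced by Takahashi, Takeuchi and Kubota [15] in 2008.

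For mappings $T_i:C\to C$ and weights $\alpha_{i,n}\in[0,1]$, Nakajo, Shimoji and Takahashi [10] defined the *W-mapping* $W_n=U_{1,n}$ by
$$U_{n+1,n}=I,\qquad U_{i,n}=\alpha_{i,n}T_i^nU_{i+1,n}+(1-\alpha_{i,n})I\quad(1\le i\le n).\tag{1.1}$$
If $T_i$ satisfies (ii) with sequences $k_{i,n}$ and $c_{i,n}$, put $\lambda_{i,n}=\prod_{j<i}\alpha_{j,n}k_{j,n}$ and
$$\gamma_n=1+\sum_{i=1}^n\lambda_{i,n}\alpha_{i,n}(k_{i,n}-1),\qquad \varepsilon_n=\sum_{i=1}^n\lambda_{i,n}\alpha_{i,n}c_{i,n}.\tag{1.2}$$
These are the constants $\gamma_{1,n}$ and $\varepsilon_{1,n}$ of [3, (3.1), (3.2)].

In 2013, Cholamjiak, Cholamjiak and Suantai [3] combined these constructions to approximate a point of $\Omega=\bigcap_iF(T_i)\cap EP(f)$. Starting from $x_0\in H$, $C_1=C$ and $x_1=P_Cx_0$, where $P$ denotes the metric projection, their scheme has the form
$$\begin{cases}
u_n\in C,\quad f(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad(y\in C),\\
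y_n=\beta_nu_n+(1-\beta_n)W_nu_n,\\
C_{n+1}=\{z\in C_n:\|y_n-z\|^2\le\|x_n-z\|^2-\sigma_n+(1-\beta_n)\theta_n\},\\
x_{n+1}=P_{C_{n+1}}x_0.
\end{cases}\tag{1.3}$$
Here
$$\theta_n=(\gamma_n^2-1)\nabla_n^2+2\gamma_n\varepsilon_n\nabla_n+\varepsilon_n^2,\qquad \nabla_n=\sup_{z\in\Omega}\|x_n-z\|.$$
They require $\nabla_n<\infty$, which means that $\Omega$ is bounded. Their main theorem [3, Theorem 4.1] asserts that $x_n\to P_\Omega x_0$ for
$$\sigma_n=\beta_n(1-\beta_n)\|W_nx_n-x_n\|^2.\tag{1.4}$$

That statement needs two repairs. First, it imposes no condition on $r_n$, although its proof uses $\liminf r_n>0$. Second, Step 1 of its proof replaces $u_n$ by $x_n$ in the definition of $y_n$. Carried out with $u_n$, that computation gives
$$\sigma_n=\beta_n(1-\beta_n)\|W_nu_n-u_n\|^2\tag{1.5}$$
in place of (1.4). Examples 4.4 and 4.5 show that the theorem fails if either repair is omitted.

**Question.** Can the repaired theorem be proved without working through the levels of $W_n$ one after another?

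Theorem 4.1 does this. It keeps the other hypotheses of [3], needs only $\limsup r_n>0$, and covers (1.5). Under the same hypotheses, it shows that the printed choice (1.4) gives $x_n\to P_\Omega x_0$ exactly when this point is never removed from the sets $C_n$.

The simplification comes from Lemma 3.1. We sum one scalar inequality over the levels before $i$, and again over the levels from $i$ on. This bounds $\|U_{i,n}u-p\|$ from both sides, for every common fixed point $p$ and all $i$ at once. It replaces the two expansions of $W_n$ and the level-by-level convexity estimates in [3, Lemma 3.1]. We also need no asymptotic regularity lemma and no prior knowledge that $\Omega$ is closed and convex.

Several ingredients are known. Forcing equality in a chain of norm inequalities and then using strict convexity is the classical way to find the fixed points of a W-mapping of nonexpansive mappings; see Shimoji and Takahashi [13]. Approximate versions that proceed level by level appear in [3] and, for finitely many nonexpansive mappings, in Chancelier [2, Lemmas 12–14]. Step 2 below is the usual Cauchy argument, also used in [3]. Testing the inequality defining $C_{n+1}$ at the limit point follows Kimura and Takahashi [7]. Step 4 is Minty's argument [9], in the form used in [1, 3].

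## 2. Preliminaries

We use two elementary facts about Hilbert space. For $x,y\in H$ and $t\in[0,1]$,
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.1}$$
If $K\subset H$ is nonempty, closed and convex, then
$$\|P_Kx-z\|^2\le\|x-z\|^2-\|x-P_Kx\|^2\qquad(x\in H,\ z\in K).\tag{2.2}$$

The conditions on $f$ are the usual ones. For all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

The next result serves only to ensure that $u_n$ in (1.3) is defined.

**Lemma 2.1** ([1, 4]). *Under (A1)–(A4), for each $x\in H$ and $r>0$ there is exactly one $u\in C$ with $f(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$.*

**Lemma 2.2.** *Let $T:C\to C$ be uniformly $L$-Lipschitzian and let $v_n\in C$. If $v_n\to q$ and $T^nv_n\to q$, then $Tq=q$.*

*Proof.* Since $\|T^nq-T^nv_n\|\le L\|q-v_n\|$, we have $T^nq\to q$. By continuity, $Tq=\lim T^{n+1}q=q$. □

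## 3. Results for families of mappings

In this section we assume the following, as in [3].

- (H1) Each $T_i:C\to C$ is uniformly $L_i$-Lipschitzian and generalized asymptotically quasi-nonexpansive with sequences $k_{i,n}$, $c_{i,n}$, and $\bigcap_iF(T_i)\ne\emptyset$.
- (H2) There are constants $a,b$ with $0<a\le\alpha_{i,n}\le b<1$ for all $1\le i\le n$.
- (H3) The constants (1.2) satisfy $\gamma_n\to1$ and $\varepsilon_n\to0$.

**Lemma 3.1.** *Let $n\in\mathbb N$, $u\in C$ and $p\in\bigcap_iF(T_i)$. Put*
$$\Delta_i=\|U_{i,n}u-p\|-\|u-p\|,\qquad \eta=(\gamma_n-1)\|u-p\|+\varepsilon_n.$$
*Then*
$$\Delta_1-\eta\le\lambda_{i,n}\Delta_i\le\eta\qquad(1\le i\le n).\tag{3.1}$$
*In particular, the case $i=1$ gives*
$$\|W_nu-p\|\le\gamma_n\|u-p\|+\varepsilon_n.\tag{3.2}$$

*Proof.* We drop the subscript $n$ and put $e_j=(k_j-1)\|u-p\|+c_j$. By (1.1) and the triangle inequality,
$$\Delta_j\le\alpha_j\big(\|T_j^nU_{j+1}u-p\|-\|u-p\|\big)\le\alpha_jk_j\Delta_{j+1}+\alpha_je_j.$$
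Multiplying by $\lambda_j$ gives
$$\lambda_j\Delta_j-\lambda_{j+1}\Delta_{j+1}\le\lambda_j\alpha_je_j\qquad(1\le j\le n).$$
The right-hand sides are nonnegative, and by (1.2) their sum is $\eta$. Summing over $j<i$ gives the left inequality in (3.1), since $\lambda_1=1$. Summing over $j\ge i$ gives the right one, since $\Delta_{n+1}=0$. □

**Lemma 3.2.** *If $u_n\in C$, $u_n\to q$ and $W_nu_n\to q$, then $q\in\bigcap_iF(T_i)$.*

*Proof.* Fix $p\in\bigcap_iF(T_i)$. For $n>i$, write $v_{i,n}=U_{i,n}u_n$ and $w_{i,n}=T_i^nv_{i+1,n}$, so that
$$v_{i,n}=\alpha_{i,n}w_{i,n}+(1-\alpha_{i,n})u_n.$$
All limits below are taken as $n\to\infty$ with $i$ fixed.

With $u=u_n$, both outer terms of (3.1) tend to $0$, while $\lambda_{i,n}\ge a^{i-1}$. Hence $\|v_{i,n}-p\|\to\|q-p\|$ for every $i$. Consequently
$$\|w_{i,n}-p\|\le k_{i,n}\|v_{i+1,n}-p\|+c_{i,n}\to\|q-p\|.$$
By (2.1),
$$a(1-b)\|w_{i,n}-u_n\|^2\le\alpha_{i,n}\|w_{i,n}-p\|^2+(1-\alpha_{i,n})\|u_n-p\|^2-\|v_{i,n}-p\|^2,$$
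and the right side has upper limit at most $0$. Thus $w_{i,n}\to q$, and hence $v_{i,n}\to q$, for every $i$. Lemma 2.2, applied to $T_i$ and the sequence $v_{i+1,n}$, gives $T_iq=q$. □

## 4. Strong convergence theorems

The inequality defining $C_{n+1}$ in (1.3) is affine in $z$, so every $C_n$ is closed and convex. The scheme can therefore stop only by producing an empty set. We put $D=\bigcap_nC_n$, with $D=\emptyset$ if it stops.

**Theorem 4.1.** *Assume (A1)–(A4) and (H1)–(H3), and let $\Omega=\bigcap_iF(T_i)\cap EP(f)$ be nonempty and bounded. Let $\beta_n\in[0,1)$ and $r_n>0$ satisfy $\limsup\beta_n<1$ and $\limsup r_n>0$. Consider (1.3) with $x_0\in H$ and numbers $\sigma_n\ge0$, which may depend on the iterates.*

(i) *If $\sigma_n\le\beta_n(1-\beta_n)\|W_nu_n-u_n\|^2$ at every step, as in (1.5), then the scheme never stops and $\{x_n\}$ converges strongly to $P_\Omega x_0$, the unique point of $\Omega$ nearest to $x_0$.*

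(ii) *For arbitrary $\sigma_n\ge0$, including (1.4), $\{x_n\}$ converges strongly to a point of $\Omega$ whenever $D\ne\emptyset$. It converges to $P_\Omega x_0$ if and only if $P_\Omega x_0\in D$.*

*Proof.* The argument has five steps.

**Step 1.** *For $p\in\Omega$, whenever $x_n$ is defined,*
$$\|y_n-p\|^2\le\|x_n-p\|^2-\|x_n-u_n\|^2-\beta_n(1-\beta_n)\|W_nu_n-u_n\|^2+(1-\beta_n)\theta_n.\tag{4.1}$$

By (A2), $f(u_n,p)\le-f(p,u_n)\le0$. Taking $y=p$ in (1.3) therefore gives $\langle x_n-u_n,u_n-p\rangle\ge0$, that is,
$$\|u_n-p\|^2\le\|x_n-p\|^2-\|x_n-u_n\|^2.$$
In particular $\|u_n-p\|\le\nabla_n$, so squaring (3.2) gives
$$\|W_nu_n-p\|^2\le\|u_n-p\|^2+\theta_n.$$
Expanding $\|y_n-p\|^2$ by (2.1) and inserting these two bounds proves (4.1).

In case (i), (4.1) shows by induction that $\Omega\subset C_n$ for all $n$, so $\Omega\subset D$. In Steps 2–4 we assume only that $D\ne\emptyset$.

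**Step 2.** *The sequence $\{x_n\}$ converges to some $q\in D$.*

By (2.2),
$$\|x_n-z\|^2\le\|x_0-z\|^2-\|x_0-x_n\|^2\qquad(z\in C_n).\tag{4.2}$$
Taking $z\in D$ shows that $\|x_0-x_n\|$ is bounded. Taking $z=x_m$ with $m\ge n$ shows that $\|x_0-x_n\|$ is nondecreasing, hence convergent, and then that $\{x_n\}$ is Cauchy. Its limit $q$ lies in $D$ because the $C_n$ are closed and nested.

**Step 3.** *The point $q$ is fixed by every $T_i$.*

Since $\{x_n\}$ and $\Omega$ are bounded, (H3) gives $\theta_n\to0$. As $q\in C_{n+1}$,
$$\|y_n-q\|^2\le\|x_n-q\|^2+\theta_n\to0.$$
Now (4.1), for any fixed $p\in\Omega$, gives $x_n-u_n\to0$. Thus $u_n\to q$, and
$$W_nu_n=u_n+\frac{y_n-u_n}{1-\beta_n}\to q.$$
The claim follows from Lemma 3.2.

**Step 4.** *The point $q$ lies in $EP(f)$.*

For $y\in C$, (A2) and (1.3) give $f(y,u_n)\le r_n^{-1}\langle y-u_n,u_n-x_n\rangle$. The right side tends to $0$ along a subsequence on which $r_n$ is bounded away from $0$. By (A4), $f(y,q)\le0$ for every $y\in C$. For $y\in C$, $0<t<1$ and $z_t=ty+(1-t)q$, it follows that
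$$0=f(z_t,z_t)\le tf(z_t,y)+(1-t)f(z_t,q)\le tf(z_t,y).$$
Dividing by $t$ and using (A3), we get $f(q,y)\ge0$. Hence $q\in\Omega$.

**Step 5.** *Identification of the limit.*

Letting $n\to\infty$ in (4.2) gives
$$\|q-z\|^2\le\|x_0-z\|^2-\|x_0-q\|^2\qquad(z\in D).\tag{4.3}$$
In case (i) we have $q\in\Omega\subset D$, so $q$ is the unique point of $\Omega$ nearest to $x_0$. This proves (i). Applied with $\sigma_n=0$, it also shows that $P_\Omega x_0$ exists in case (ii).

If $P_\Omega x_0\in D$, take $z=P_\Omega x_0$ in (4.3). The right side is nonpositive because $q\in\Omega$, so $q=P_\Omega x_0$. Conversely, any limit of $\{x_n\}$ belongs to $D$, as in Step 2. This proves (ii). □

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1, the printed scheme (1.3), (1.4) converges strongly to $P_\Omega x_0$ if $f=0$, or if $\beta_n=0$ for all $n$.*

*Proof.* If $f=0$, then $u_n=x_n$. So in both cases (1.4) coincides with (1.5). □

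**Corollary 4.3.** *Let $T:C\to C$ be uniformly Lipschitzian and generalized asymptotically quasi-nonexpansive with sequences $k_n$, $c_n$. Let $f$, $\beta_n$ and $r_n$ be as in Theorem 4.1, and let $\Omega=F(T)\cap EP(f)$ be nonempty and bounded. Then (i) and (ii) of that theorem hold with $T^n,k_n,c_n$ in place of $W_n,\gamma_n,\varepsilon_n$.*

*Proof.* The proof above uses the family $\{T_i\}$ only through (H3), (3.2) and Lemma 3.2. For $T^n$, the first two hold by definition and the third is Lemma 2.2. □

This gives [3, Corollary 4.2], with the same two repairs, and on taking $f=0$ it gives [3, Corollary 4.3].

We close with three examples, which are not needed for the proofs. They explain why Theorem 4.1 is stated as it is. In each, $H=\mathbb R$ and $\alpha_{i,n}=1/2$.

**Example 4.4** (the printed choice (1.4) can give the wrong limit). Let $C=[-1,64]$, $x_0=64$, $\beta_n=1/2$ and $r_n=1/63$. Let $f(x,y)=\max\{x,0\}(y-x)$, which satisfies (A1)–(A4), and let every $T_i$ be
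$$Tx=\min\{x,\ \tfrac{59}{63}x,\ 59(64-x)\}.$$
This mapping is $59$-Lipschitzian and sends $C$ into $[-1,59]$, where it is nonexpansive. It is therefore uniformly $59$-Lipschitzian. It fixes $[-1,0]$ pointwise, and $0\le Tx<x$ for $x>0$. So we may take $k_{i,n}=1$ and $c_{i,n}=0$. Then $\theta_n=0$, $\Omega=[-1,0]$ and $P_\Omega x_0=0$.

The first step gives $x_1=64$, $u_1=63$, $W_1u_1=61$, $y_1=62$ and $W_1x_1=32$. With (1.4),
$$C_2=\{z\in C:(62-z)^2\le(64-z)^2-256\}=\{-1\}.$$
For all $n\ge2$ we then have $x_n=u_n=y_n=W_nx_n=-1$ and $C_n=\{-1\}$. Hence $x_n\to-1\ne P_\Omega x_0$.

**Example 4.5** (some condition on $r_n$ is needed). Let $C=\mathbb R$, $T_i=I$, $k_{i,n}=1$, $c_{i,n}=0$, $f(x,y)=x(y-x)$, $\beta_n=0$, $r_n=2^{-n}$ and $x_0=1$. Then $\Omega=\{0\}$, and both (1.4) and (1.5) vanish. By induction, $0<x_n\le1$, $u_n=x_n/(1+r_n)$ and
$$x_{n+1}=\tfrac12(x_n+u_n)\ge x_n-\tfrac12r_n.$$
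So $x_n\ge1/2$ for all $n$.

**Example 4.6** (the constants (1.2) cannot be replaced by arbitrary ones satisfying (3.2)). Let $C=\mathbb R$, $f=0$, $T_1x=|x|$, and $T_ix=\min\{x/2,-K_ix\}$ for $i\ge2$, where $K_i>0$. For $i\ge2$ we have $T_i^n=2^{1-n}T_i$, so (H1) holds and $\Omega=\{0\}$.

For each $n\ge2$, define negative numbers by $t_2=-1$ and $t_{i+1}=2^n(2t_i-1)$ for $2\le i<n$, and set $K_n=2^{n-1}(1-2t_n)$. Descending from $i=n$, we find $U_{i,n}1=t_i$ for $2\le i\le n$. It follows that $W_n1=1$, and this also holds for $n=1$. By positive homogeneity, $W_nx=x$ for $x\ge0$. For $x<0$ we have $U_{2,n}x\in[x,0]$, so $|W_nx|\le|x|$.

Thus (3.2) holds with $1$ and $0$ in place of $\gamma_n$ and $\varepsilon_n$. Yet with these values, and either (1.4) or (1.5), the scheme started at $x_0=1$ stays at $1\notin\Omega$.
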